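\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\sg}{\overline{\sigma}}
\newcommand{\Bu}{\overline{\mathcal{B}}}
\newcommand{\Bl}{\underline{\mathcal{B}}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\LR}{\mathsf{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks
\numberwithin{equation}{section}
\title{Exact Minimax Inference in Locally Misspecified Bipartite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well a scalar parameter of a sparse bipartite network can be learned when the link probability is locally misspecified. Candelaria and Zhang (2024) give an estimator whose worst-case mean squared error is smallest among regular GMM-type estimators. We find the exact asymptotic minimax mean squared error over all estimators, and the exact minimal worst-case length over all honest confidence intervals. Feasible procedures attain both values by applying a nonlinear function to the overidentifying moments. Outside one degenerate case, they are strictly better than every regular one-step estimator and every bias-aware interval centered at one. Coverage is uniform, and the number of spline moments may be $o(n/\log^3 n)$ instead of $o(n^{1/5})$. Under an explicit condition, the minimax correction is a hyperbolic tangent of a single moment.
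\end{abstract}

\section{Introduction}

Many economic data sets record links between two kinds of units, such as authors and articles or firms and banks. These networks are usually sparse, and links that share a unit are dependent through its latent attributes. Dyadic logistic regression accommodates both features \citep{G24}, but its functional form is seldom exactly right. \citet{CZ24} therefore add to the index an unknown error of order $n^{-1/2}$, whose conditional mean lies in an $L^2$ ball. They construct a one-step estimator from sieve moments and prove that its bias-aware confidence interval is asymptotically valid. Their optimality theorem states that no plug-in estimator based on finitely many unconditional moments has a smaller worst-case mean squared error (MSE).

That theorem leaves open whether other estimators do better. A competitor could use degrees or subgraph counts to learn the latent attributes, or it could react nonlinearly to evidence of misspecification. As Candelaria and Zhang point out, dyadic dependence prevents an appeal to the efficiency results for independent data.

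In this paper, we solve the minimax problem with no restriction on the estimator. Our main result, Theorem \ref{theo:optimal}, identifies the limit $\RR^*$ of the normalized minimax MSE and the smallest normalized half-length $\chi^*$ that an honest interval can guarantee. The lower bounds hold even if the latent attributes are observed. The upper bounds are attained by procedures that use only the observed data, and they hold uniformly over the infinite-dimensional misspecification ball. The MSE is the actual one, with no truncation of the loss.

Three further results accompany this theorem. First, our interval has uniform coverage with a nearly linear number of sieve moments (Theorem \ref{theo:size}). Second, $\RR^*$ and $\chi^*$ are strictly smaller than the best values available to regular one-step estimators, unless the estimator of least variance also has the least worst-case bias (Theorem \ref{theo:strict}). Hence the estimator of \citet{CZ24} is in general not minimax among all estimators. Third, if the worst-case bias of the least-variance estimator is at most $\sqrt2$ times the smallest possible, the minimax correction has a closed form for every radius of misspecification (Theorem \ref{theo:tanh}).

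The paper belongs to the literature on local misspecification. \citet{BW22} minimize worst-case MSE among asymptotically linear estimators. \citet{AK21} show that bias-aware intervals are nearly optimal in models with finitely many moments, building on the Gaussian theory of \citet{D94}. The form of our estimator, an efficient estimator plus a nonlinear function of overidentifying statistics, appears in \citet{AKS24}, who work in a finite-dimensional normal model with known covariance. \citet{ALS26} prove a local asymptotic minimax theorem for a different criterion, which penalizes Kullback--Leibler divergence. \citet{K26} studies a growing number of moments with random, exchangeable specification errors. For a bounded normal mean, the hyperbolic tangent rule is due to \citet{CS81}, nonlinear fixed-length intervals are studied by \citet{ZM84}, and the gain from truncating a linear rule is classical (see, e.g., \citealp{FZ07}). We add the exact reduction of the network problem to a Gaussian one, feasible attainment over a noncompact ball, and a condition under which two-point priors are least favorable in any dimension.

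On the technical side, our lower bound follows the method of H\'ajek and Le Cam (see \citealp{V98}). Splitting both sides of an array is borrowed from \citet{CKMS22}. The use of the inequality of \citet{R99} to allow large sieves follows \citet{BCCK15}; see \citet{LLS24} for sieves under multiway clustering.

Section \ref{sec:model} presents the model and the procedures. Section \ref{sec:size} treats coverage, Section \ref{sec:optimality} treats optimality, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\textbf{Notation.} The Euclidean and operator norms are $\|\cdot\|_2$ and $\|\cdot\|_{op}$. The vector $\iota=(1,0,\dots,0)^\top$ has the dimension that the context requires. The variable $\varepsilon$ is standard normal and independent of everything else.

\section{Model}\label{sec:model}

There are $N$ scientists and $M$ projects. We set $n=N+M$ and suppose that $N/n\to\phi_a\in(0,1)$ and $M/n\to\phi_p=1-\phi_a$. The attribute vectors $(X_i,A_i)$ are i.i.d.\ with law $F_a$. Independently, the vectors $(W_j,B_j)$ are i.i.d.\ with law $F_p$. The researcher observes $D_{ij}=(X_i,W_j)$ and the links $Y_{ij}$, but not $A_i$ or $B_j$. Given all the attributes, the links are independent Bernoulli variables with means
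\begin{equation}\label{eq:model}
p_{ij}=\omega(X_i,A_i,W_j,B_j)\int\Lambda\big(R_{ij}^\top\theta-\log n+n^{-1/2}v\big)\,\nu(dv\mid D_{ij}),\qquad \E[\omega\mid D]=1 .
\end{equation}
Here $\Lambda$ is the logistic CDF, and $R_{ij}\in\Re^d$ is a known function of $D_{ij}$ whose first entry is one. We drop the indices for a generic dyad. The probability kernel $\nu$ describes the misspecification, and $\eta(D)=\int v\,\nu(dv\mid D)$ is its mean. This is the model of \citet{CZ24}, with $\omega$ denoting the ratio of the link probability given all attributes to the link probability given the observed ones.

Write $P=(\theta,F_a,F_p,\omega,\nu)$. For a known function $\gamma_n$, the parameter of interest is
\[
\Psi_n=\Psi_n(P)=\E\int\gamma_n(D,n^{-1/2}v,\theta)\,\nu(dv\mid D).
\]
A homophily coefficient corresponds to $\gamma_n=\theta^{(l)}$. The average out-degree corresponds to $\gamma_n(D,v,\theta)=M\Lambda(R^\top\theta-\log n+v)$. The researcher specifies $\sg>0$ and assumes $\E\eta^2\le\sg^2$.

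\subsection{Minimum-MSE Estimator}

Let $H=H_n(D)\in\Re^{k_n}$ be a sieve basis with $\|H\|_2\le\xi_n$, where $\xi_n\ge1$. Define
\[
e_n=\big\{\xi_n^2\log^2(n)\log(2k_n)/n\big\}^{1/2},\qquad r=r_n=\max\{3,\lceil\log(1/e_n)\rceil\}.
\]
Divide the scientists into three groups, of sizes $N_1=N_2=\lfloor N/r\rfloor$ and $N_3=N-2N_1$, and divide the projects in the same way. Block $l$ consists of the dyads whose two members are both in group $l$, and $\PP_l$ is the average over that block. The three blocks are independent. We call the first two the pilot.

Block 1 gives the Poisson regression estimator
\[
\tilde\theta\in\arg\max_{\theta\in\Theta}\PP_1\big[nYR^\top\theta-\exp(R^\top\theta)\big],
\]
where $\Theta$ is the parameter space. Set $\tilde\mu=\exp(R^\top\tilde\theta)$ and
\[
s_{ij}=\begin{pmatrix}\gamma_n(D_{ij},0,\tilde\theta)\\ (nY_{ij}-\tilde\mu_{ij})H_{ij}\end{pmatrix}\in\Re^{k_n+1}.
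\]
Block 2 gives a Jacobian $\hat J$, a bias matrix $\hat B$ and a covariance matrix $\hat\Sigma$ for these scores. They are defined in Section \ref{sec:VB}.

Let $\mathcal D_n$ be the set of pairs $(K,\delta)$ with the following properties. The matrix $K$ is $(k_n+1)\times(r+1)$, its first row is $\iota^\top$, $K^\top\hat J=0$, and $\|K\|_{op}\le r$. The function $\delta:\Re^r\to[-r,r]$ is $r$-Lipschitz. Each pair defines an estimator from block 3:
\begin{equation}\label{eq:estimator}
\hat\Psi(K,\delta)=S_0+n^{-1/2}\delta(\sqrt nS_1,\dots,\sqrt nS_r),\qquad (S_0,\dots,S_r)^\top=K^\top\PP_3s .
\end{equation}
The term $S_0$ is a regular one-step estimator. The statistics $S_1,\dots,S_r$ are overidentifying moments, and $\delta$ uses them to offset the bias of $S_0$.

Let $\varphi_\delta(z)=z_0+\delta(z_1,\dots,z_r)$. For $u\in\Re^{k_n+1}$, let $\E_u^*$ and $\PP_u^*$ refer to
\begin{equation}\label{eq:working}
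z\sim\N\big(K^\top\hat B^{1/2}u,\;K^\top\hat\Sigma K\big).
\end{equation}
Our estimator $\hat\Psi^*$ is \eqref{eq:estimator} at a pair in $\mathcal D_n$ that minimizes
\[
\widehat{MSE}(K,\delta)=\sup_{\|u\|_2\le\sg}\E^*_u\varphi_\delta(z)^2 .
\]
If $\mathcal D_n$ is empty, we use $K=\iota\iota^\top$ and $\delta=0$, which gives the plug-in estimator.

\subsection{Robust Confidence Interval}

For $\alpha\in(0,1)$, define
\[
\hat\chi(K,\delta)=\min\Big\{\chi\ge0:\sup_{\|u\|_2\le\sg}\PP_u^*(|\varphi_\delta(z)|>\chi)\le\alpha\Big\}.
\]
With $(K,\delta)$ chosen to minimize $\hat\chi$ over $\mathcal D_n$, our interval is\footnote{The set $\mathcal D_n$ is compact when $\delta$ carries the topology of locally uniform convergence, and both criteria are lower semicontinuous. Minimizers therefore exist, and we take measurable selections.}
\begin{equation}\label{eq:CI}
\widehat{CI}=\hat\Psi(K,\delta)\pm n^{-1/2}\{\hat\chi(K,\delta)+1/r\}.
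\end{equation}
If $\mathcal D_n$ is empty, we set $\widehat{CI}=\Re$.

\subsection{Variance and Bias Components}\label{sec:VB}

Evaluate the derivatives of $\gamma_n$ at $(D,0,\tilde\theta)$. Let $b=(-\partial_v\gamma_n,\tilde\mu H^\top)^\top$ and $\bar H=(0,H^\top)^\top$. With $\tilde\theta$ held fixed in the expectations, set
\[
J=\E\begin{pmatrix}\partial_\theta\gamma_n^\top\\-\tilde\mu HR^\top\end{pmatrix},\qquad B=\E bb^\top,\qquad
\Sigma=\frac n{N_3}\Sigma^a+\frac n{M_3}\Sigma^p+\frac{n^2}{N_3M_3}\Sigma^e,
\]
where $\Sigma^a=\Var(\E[s\mid X,A])$, $\Sigma^p=\Var(\E[s\mid W,B])$ and $\Sigma^e=\E[nY\bar H\bar H^\top]$.

The estimators $\hat J$, $\hat B$ and $\hat\Sigma^e$ replace $\E$ by $\PP_2$. With $s_{i\cdot}$ the mean of row $i$ within block 2, let
\[
\hat\Sigma^a=\frac1{N_2}\sum_i s_{i\cdot}s_{i\cdot}^\top-(\PP_2s)(\PP_2s)^\top-\frac n{M_2}\hat\Sigma^e,
\]
and define $\hat\Sigma^p$ symmetrically from the column means. We obtain $\hat\Sigma$ by inserting these matrices in the formula for $\Sigma$ and setting negative eigenvalues to zero.

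\section{Asymptotic Size Control}\label{sec:size}

This section shows that \eqref{eq:CI} has uniformly correct coverage. Fix a constant $\bar C$.

\begin{assumption}\label{ass:sampling}
The set $\Theta\subset\Re^d$ is compact and convex, and $R$ is bounded. The class $\mathcal P_n$ consists of all $P$ such that:
\begin{enumerate}
\item $\theta\in\Theta$ and $0\le\omega\le\bar C$;
\item $\lambda_{\min}(\E RR^\top)\ge1/\bar C$ and $\lambda_{\max}(\E HH^\top)\le\bar C$;
\item $\E\eta^2\le\sg^2$, $\E\int(v-\eta)^2\nu(dv\mid D)\le\bar C$, and $\nu$ is supported on $|v|\le\bar C\sqrt n$.
\end{enumerate}
\end{assumption}

These conditions keep $np_{ij}$ bounded. They impose no smoothness on $\omega$ or $\eta$, and they allow latent heterogeneity to be absent.

\begin{assumption}\label{ass:smooth}
The function $\gamma_n$ is twice continuously differentiable in $(v,\theta)\in[-\bar C,\bar C]\times\Theta$. It and its first two derivatives are bounded uniformly in $n$ and $D$.
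\end{assumption}

\citet{CZ24} use moment bounds on the derivatives. We use uniform bounds because our conclusions are uniform. Coefficients, average degrees and average marginal effects all satisfy them.

\begin{assumption}\label{ass:kn}
$\xi_n^2\log^2(n)\log(2k_n)=o(n)$, that is, $e_n\to0$.
\end{assumption}

\citet{CZ24} require both $k_n=o(n^{1/5})$ and $k_n^3\zeta_n^2\log^2n=o(n)$, where $\zeta_n$ bounds the entries of $H$. Since $\|H\|_2^2\le k_n\zeta_n^2$, their second condition alone implies ours. For normalized splines, wavelets and trigonometric bases, $\xi_n^2$ is of order $k_n$, so $k_n=o(n/\log^3n)$ suffices.

\begin{theorem}\label{theo:size}
Under Assumptions \ref{ass:sampling}--\ref{ass:kn}, there is a constant $C$ such that, for all large $n$,
\[
\inf_{P\in\mathcal P_n}\PP_P\big(\Psi_n\in\widehat{CI}\big)\ge1-\alpha-Ce_n^{1/5}.
\]
The same bound holds if \eqref{eq:CI} is computed at any pair in $\mathcal D_n$ selected from the pilot.
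\end{theorem}

The choice $\delta=0$ gives a split-sample version of the usual bias-aware interval, so that interval also tolerates the larger sieve.

\section{Asymptotic Optimality}\label{sec:optimality}

We now compare our procedures with all others, near a reference point $P_0=(\theta_0,F_{a,0},F_{p,0},\omega_0,\nu_0)$ in which $\nu_0$ is the point mass at zero. The procedures do not depend on $P_0$. In this section, unmarked expectations are under $P_0$. Let $\HH$ be the space of square-integrable functions of $D$, with $\ip fg=\E fg$ and norm $\|\cdot\|$. Let
\[
\HH_R=\{R^\top t:t\in\Re^d\},\qquad \HH_0=\HH_R^\perp,\qquad \mu=\exp(R^\top\theta_0).
\]

\begin{assumption}\label{ass:local}
\begin{enumerate}
\item $\theta_0$ is interior to $\Theta$, $P_0$ satisfies the bounds in Assumption \ref{ass:sampling} with $\bar C/2$ in place of $\bar C$, and $\HH_0\ne\{0\}$.
\item At $(v,\theta)=(0,\theta_0)$, the functions $\gamma_n$, $\partial_v\gamma_n$ and $\partial_\theta\gamma_n$ converge in $\HH$ to $\gamma$, $\Delta$ and $\dot\gamma$. The vector $\Gamma=\E\dot\gamma$ is nonzero.
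\item For each $h\in\HH$ there are $\kappa_n\in\Re^{k_n}$ with $\|\kappa_n\|_2=O(1)$ and $\|\kappa_n^\top H-h\|\to0$.
\end{enumerate}
\end{assumption}

The requirement $\HH_0\neq\{0\}$ says that the regression is not saturated. Condition 3 is the approximation condition of \citet{CZ24}, imposed on every element of $\HH$. It involves no rate.

Fix any $\tau_n\to0$ with $\sqrt n\tau_n\to\infty$. Let $\mathcal U_n$ be the set of $P\in\mathcal P_n$ for which
\[
\|\theta-\theta_0\|_2,\quad \sup|\omega-\omega_0|,\quad \sup|dF_a/dF_{a,0}-1|,\quad \sup|dF_p/dF_{p,0}-1|
\]
are all at most $\tau_n$. No further restriction is placed on $\nu$.

To describe the bounds, define $\mathsf A_af=\E[(\omega_0-1)f\mid X,A]$, $\mathsf A_pf=\E[(\omega_0-1)f\mid W,B]$ and
\[
\Omega f=\frac{f}{\phi_a\phi_p\mu}+\E\Big[(\omega_0-1)\Big(\frac{\mathsf A_af}{\phi_a}+\frac{\mathsf A_pf}{\phi_p}\Big)\,\Big|\,D\Big].
\]
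This operator is bounded and self-adjoint on $\HH$. It has a bounded inverse because
\begin{equation}\label{eq:Omega}
\|f\|_\Omega^2\equiv\ip f{\Omega f}=\frac{\E[f^2/\mu]}{\phi_a\phi_p}+\frac{\E(\mathsf A_af)^2}{\phi_a}+\frac{\E(\mathsf A_pf)^2}{\phi_p}.
\end{equation}
The expression \eqref{eq:Omega} is the asymptotic variance of the moment with instrument $f/\mu$. Let $\gamma_a=\E[\gamma\mid X]-\E\gamma$, $\gamma_p=\E[\gamma\mid W]-\E\gamma$ and $\Sigma_\gamma=\E\gamma_a^2/\phi_a+\E\gamma_p^2/\phi_p$. Finally, let
\[
f_0=\arg\min\{\|f\|_\Omega:\E[fR]=\Gamma\},\qquad V_0=\Sigma_\gamma+\|f_0\|_\Omega^2>0,\qquad \ell=\Delta-f_0 .
\]
The first-order condition is $\Omega f_0\in\HH_R$. The one-step estimator with instrument $f_0/\mu$ has variance $V_0$, bias $-\ip\ell\eta$, and worst-case bias $\Bu=\sg\|\ell\|$.

The overidentifying moments carry information on this bias. Their limit is the Gaussian process $Z$ on $\HH_0$ with
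\begin{equation}\label{eq:limit}
\E_\eta Z(f)=\ip f\eta,\qquad \mathrm{Cov}(Z(f),Z(g))=\ip f{\Omega g}.
\end{equation}
For a loss $L$, define
\[
\RR(L)=\inf_\delta\sup_{\|\eta\|\le\sg}\E_\eta L\big(\sqrt{V_0}\,\varepsilon+\delta(Z)-\ip\ell\eta\big),
\]
where $\delta$ ranges over measurable functions. Let $\RR^*$ be this value for $L(x)=x^2$. By Lemma \ref{lem:minimax},
\[
\RR^*=V_0+\max_\pi\E_\pi\Var_\pi\big(\ip\ell\eta\mid Z\big),
\]
where $\pi$ ranges over priors on the ball $\|\eta\|\le\sg$. For $L_\chi(x)=\mathbf 1\{|x|>\chi\}$, the same lemma shows that $\RR(L_\chi)=\alpha$ has a unique solution, which we denote by $\chi^*$.

\begin{theorem}\label{theo:optimal}
Let Assumptions \ref{ass:sampling}--\ref{ass:local} hold.
\begin{enumerate}
\item With the infimum taken over all estimators $\breve\Psi$,
\[
\lim_{n\to\infty}\inf_{\breve\Psi}\sup_{P\in\mathcal U_n}n\E_P(\breve\Psi-\Psi_n)^2
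=\lim_{n\to\infty}\sup_{P\in\mathcal U_n}n\E_P(\hat\Psi^*-\Psi_n)^2=\RR^* .
\]
\item Suppose that random intervals $CI_n$ satisfy
\[
\liminf_{n\to\infty}\inf_{P\in\mathcal U_n}\PP_P(\Psi_n\in CI_n)\ge1-\alpha,\qquad
\sup_{P\in\mathcal U_n}\PP_P\big(\sqrt n\,\mathrm{length}(CI_n)>2\chi\big)\to0 .
\]
Then $\chi\ge\chi^*$. The interval $\widehat{CI}$ satisfies both conditions for every $\chi>\chi^*$.
\end{enumerate}
Both lower bounds also hold for procedures that observe every $A_i$ and $B_j$.
\end{theorem}

We next compare these values with those of regular one-step estimators. Such an estimator has an instrument $(f_0+g)/\mu$ with $g\in\HH_0$. Its variance is $V(g)=V_0+\|g\|_\Omega^2$ and its worst-case bias is $\mathcal B(g)=\sg\|\ell-g\|$. Let $cv_\alpha(t)$ be the $1-\alpha$ quantile of $|t+\varepsilon|$, as in \citet{AK21}, and set
\[
\RR_{\rm lin}=\inf_{g\in\HH_0}\{V(g)+\mathcal B(g)^2\},\qquad
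\chi_{\rm lin}=\inf_{g\in\HH_0}\sqrt{V(g)}\;cv_\alpha\big(\mathcal B(g)/\sqrt{V(g)}\big).
\]
At $P_0$, the criterion $MSE_H(\kappa)$ of \citet{CZ24} equals $V(g)+\mathcal B(g)^2+o(1)$ with $g=\mu\kappa^\top H-f_0$, for any bounded $\kappa$ that satisfies their regularity constraint. Thus $\RR_{\rm lin}$ and $\chi_{\rm lin}$ are lower bounds for their method under every choice of sieve.

\begin{theorem}\label{theo:strict}
Let Assumptions \ref{ass:sampling}--\ref{ass:local} hold and let $\alpha<1/2$. If $\ell\in\HH_R$, then $\RR^*=\RR_{\rm lin}=V_0+\Bu^2$. Otherwise, for every $\sg>0$,
\[
\RR^*<\RR_{\rm lin}\qquad\text{and}\qquad\chi^*<\chi_{\rm lin}.
\]
\end{theorem}

The case $\ell\in\HH_R$ is the one in which $g=0$ minimizes both $V$ and $\mathcal B$, so that bias and variance need not be traded off. For an example of the other case, take a homophily coefficient and $\omega_0=1$. Then $\ell=\mu R^\top t$ for some $t\ne0$. This function is not affine when the slope vector is nonzero and the nonconstant regressors have a density.

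\begin{remark}[Size of the gain]
For a linear functional on a convex set in Gaussian noise, the minimax affine MSE is at most $1.25$ times the minimax MSE \citep{D94}. Hence $\RR_{\rm lin}-V_0\le1.25(\RR^*-V_0)$. By Theorem \ref{theo:optimal}, no use of the network can improve on $\RR_{\rm lin}$ by more than 20 percent.
\end{remark}

Our last result evaluates $\RR^*$. For $\eta\in\HH$, let $T\eta$ be the element of $\HH_0$ with $\ip f{\Omega T\eta}=\ip f\eta$ for all $f\in\HH_0$. The operator $T$ is bounded and its kernel is $\HH_R$. Let $\Bl=\min_{g\in\HH_0}\mathcal B(g)$ and $\mm(s)=1-\E\tanh^2(s+\sqrt s\,\varepsilon)$.

\begin{theorem}\label{theo:tanh}
Let Assumptions \ref{ass:sampling}--\ref{ass:local} hold and suppose that $0<\Bu\le\sqrt2\,\Bl$. Then
\[
\RR^*=V_0+\max_{\|\eta\|\le\sg}\ip\ell\eta^2\,\mm\big(\|T\eta\|_\Omega^2\big).
\]
If $\eta^*$ is a maximizer, the uniform prior on $\{\eta^*,-\eta^*\}$ is least favorable, and the rule $\delta^*(Z)=\ip\ell{\eta^*}\tanh Z(T\eta^*)$ attains $\RR^*$.
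\end{theorem}

\begin{remark}[Use of the closed form]
The ratio $\Bu/\Bl$ does not depend on $\sg$. For a coefficient, $\Delta=0$, and $\Omega f_0\in\HH_R$ gives $\Bu/\Bl\le\|f_0\|\|\Omega f_0\|/\ip{f_0}{\Omega f_0}$. By the Kantorovich inequality, this is at most $(1+\varkappa)/(2\sqrt\varkappa)$, where $\varkappa$ is the condition number of $\Omega$. The theorem therefore applies whenever $\varkappa\le3+2\sqrt2$. When it applies, the proof of Theorem \ref{theo:optimal} shows that $\hat\Psi^*$ remains minimax if we search only over $\delta(z_1,\dots,z_r)=c\tanh z_1$ with $|c|\le r$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have found the exact local asymptotic minimax MSE and worst-case interval length in sparse, locally misspecified bipartite networks. Observing the latent attributes would not lower either value. Nonlinear use of the overidentifying moments improves on regular one-step estimators whenever bias and variance are in conflict. The results are asymptotic, and the share of units assigned to the pilot vanishes only logarithmically. Finite-sample performance, and fast computation outside the setting of Theorem \ref{theo:tanh}, remain to be studied.

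\appendix
\section*{Mathematical Appendix}

Throughout, $n$ is large, and $C$ denotes constants that do not depend on $n$, on $P\in\mathcal P_n$ or on the pilot. We write $x\lesssim y$ for $x\le Cr^Cy$. By the choice of $r$, we have $r^Ce_n^c\to0$ for all $C,c>0$. Also $\xi_n/\sqrt n\le e_n$. Primes on $\E$, $\PP$ and $\Var$ indicate conditioning on the pilot. The distance $W_1$ between two laws is the largest difference between their expectations of a 1-Lipschitz function.

Assumptions \ref{ass:sampling} and \ref{ass:smooth} give $np_{ij}\le C$ and $\|J\|_{op}+\|B\|_{op}+\|\Sigma\|_{op}\le C$. For positive semidefinite $q\times q$ matrices we use the standard bounds
\[
\|V_1^{1/2}-V_2^{1/2}\|_{op}\le\|V_1-V_2\|_{op}^{1/2},\qquad
W_1\big(\N(0,V_1),\N(0,V_2)\big)\le\big(q\|V_1-V_2\|_{op}\big)^{1/2}. \tag{$*$}
\]

\section{Proof of Theorem \ref{theo:size}}

We first compare the law of the estimator with \eqref{eq:working} and then deduce coverage. We need two lemmas, which are proved in Appendix \ref{sec:lem}. Let
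\[
\rho_n=\sqrt n\|\tilde\theta-\theta\|_2,\qquad \mathrm{err}_n=\|\hat J-J\|_{op}+\|\hat B-B\|_{op}+\|\hat\Sigma-\Sigma\|_{op}.
\]

\begin{lemma}\label{lem:pilot}
Under Assumptions \ref{ass:sampling}--\ref{ass:kn}, $\E\rho_n^4\lesssim1$ and $\E\,\mathrm{err}_n\lesssim e_n$.
\end{lemma}

\begin{lemma}\label{lem:clt}
Let Assumptions \ref{ass:sampling}--\ref{ass:kn} hold. Let $K$ be a function of the pilot with $r+1$ columns and $\|K\|_{op}\le r$, and let $U=\sqrt nK^\top(\PP_3s-\E'\PP_3s)$. Then $\|\Var'(U)-K^\top\Sigma K\|_{op}\lesssim1/n$. The $W_1$ distance between the conditional law of $U$ and $\N(0,K^\top\Sigma K)$ is $\lesssim e_n^{1/3}$.
\end{lemma}

\subsection{Step 1: Comparison with the Estimated Gaussian Model}

For bounded $x$, we have $n\Lambda(x-\log n)=e^x+O(1/n)$. Expand the exponential and $\gamma_n$ to first order around $(0,\tilde\theta)$, and use $\E[\omega\mid D]=1$ and $\E\int v^2d\nu\le C$. With $\tilde\theta$ held fixed in $\E[b\eta]$, this gives
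\begin{equation}\label{eq:mean}
\big\|\sqrt n(\E'\PP_3s-\Psi_n\iota)-J\sqrt n(\tilde\theta-\theta)-\E[b\eta]\big\|_2\le C\xi_nn^{-1/2}(1+\rho_n^2).
\end{equation}
By Cauchy--Schwarz, $|x^\top\E[b\eta]|\le\sg\|B^{1/2}x\|_2$ for all $x$. Hence $\E[b\eta]=B^{1/2}u$ for some $u$ with $\|u\|_2\le\sg$.

Define the pilot event $\mathcal E_n=\{\rho_n\le e_n^{-1/4},\ \mathrm{err}_n\le e_n^{1/2}\}$. Lemma \ref{lem:pilot} gives $\PP(\mathcal E_n^c)\lesssim e_n^{1/2}$. Let $(K,\delta)\in\mathcal D_n$ be selected from the pilot, and put $\zeta=\sqrt nK^\top(\PP_3s-\Psi_n\iota)$. Since $K^\top\iota=\iota$,
\[
\sqrt n\{\hat\Psi(K,\delta)-\Psi_n\}=\varphi_\delta(\zeta).
\]
We have $K^\top J=K^\top(J-\hat J)$. So on $\mathcal E_n$, \eqref{eq:mean} and $(*)$ give $\|\E'\zeta-K^\top\hat B^{1/2}u\|_2\lesssim e_n^{1/4}$. Together with Lemma \ref{lem:clt} and $(*)$, this shows that on $\mathcal E_n$, for every 1-Lipschitz $F$,
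\begin{equation}\label{eq:transfer}
|\E'F(\zeta)-\E_u^*F(z)|\lesssim e_n^{1/4},\qquad |\E'\zeta_0^2-\E^*_uz_0^2|\lesssim e_n^{1/4},\qquad \E^*_uz_0^2\lesssim1 .
\end{equation}

\subsection{Step 2: Coverage}

Write $\hat\chi=\hat\chi(K,\delta)$. The function $F(z)=\min\{1,r(|\varphi_\delta(z)|-\hat\chi)_+\}$ is $r(r+1)$-Lipschitz. On $\mathcal E_n$,
\[
\PP'(\Psi_n\notin\widehat{CI})\le\E'F(\zeta)\le\PP_u^*(|\varphi_\delta(z)|>\hat\chi)+Cr^Ce_n^{1/4}\le\alpha+Cr^Ce_n^{1/4}.
\]
The final bound is trivial if $\mathcal D_n$ is empty. Adding $\PP(\mathcal E_n^c)$ and using $r^Ce_n^{1/20}\to0$ proves the theorem.\qed

\section{Proof of Theorem \ref{theo:optimal}}

Steps 1 and 2 prove the lower bounds, and Steps 3 and 4 prove attainment. Let $L$ be $x^2$ or $L_\chi$, and let $\bar L(x)=\E L(x+\sqrt{V_0}\varepsilon)$. This function is even, locally Lipschitz and nondecreasing in $|x|$. In \eqref{eq:limit}, the likelihood ratio of $\eta$ to $0$ is $\LR_\eta=\exp\{Z(T\eta)-\|T\eta\|_\Omega^2/2\}$. Since $|\ip\ell\eta|\le\Bu$ on the ball, the Bayes risk of a prior $\pi$ is
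\[
\mathcal Q(\pi)=\E_{\eta=0}\min_{|a|\le\Bu}\int\LR_\eta\,\bar L(a-\ip\ell\eta)\,\pi(d\eta).
\]
Call a rule \emph{simple} if it is a bounded Lipschitz function of finitely many $Z(f_1),\dots,Z(f_m)$. The next lemma is proved in Appendix \ref{sec:lem}.

\begin{lemma}\label{lem:minimax}
The infimum defining $\RR(L)$ is unchanged when restricted to simple rules, and $\RR(L)=\max_\pi\mathcal Q(\pi)$. The map $\chi\mapsto\RR(L_\chi)$ is continuous and decreases strictly from $1$ to $0$ on $[0,\infty)$.
\end{lemma}

\subsection{Step 1: Submodels of the Network}

Let $\mathcal V$ be the set of triples $(f,\lambda,t)\in\HH\times\Re\times\Re^d$ for which $\eta=\Omega f-R^\top t$ satisfies $\|\eta\|\le\sg$. Let $\mathcal V^\circ$ be the subset on which $f$ is bounded and $\|\eta\|<\sg$. It is dense in $\mathcal V$ because $\sg>0$.

For a triple in $\mathcal V^\circ$, the function $\eta$ is bounded, and so are
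\[
g_a=\frac{\mathsf A_af+\lambda\gamma_a}{\phi_a},\qquad g_p=\frac{\mathsf A_pf+\lambda\gamma_p}{\phi_p},\qquad g_e=\frac f{\phi_a\phi_p\mu}.
\]
The identity $\E[\omega_0\mid D]=1$ implies
\begin{equation}\label{eq:orth}
\E[\mathsf A_af\mid X]=0,\qquad \E[\mathsf A_pf\mid W]=0 .
\end{equation}
In particular, $g_a$ and $g_p$ have mean zero. Define $P_n$ by
\[
dF_a=(1+n^{-1/2}g_a)dF_{a,0},\quad dF_p=(1+n^{-1/2}g_p)dF_{p,0},\quad \theta=\theta_0+n^{-1/2}t,\quad \omega=\frac{\omega_0}{\E_{P_n}[\omega_0\mid D]},
\]
and let $\nu(\cdot\mid D)$ be the point mass at $\eta(D)$. By Bayes' rule, uniformly in $D$,
\begin{align*}
\E_{P_n}[\omega_0\mid D]&=1+n^{-1/2}\E[(\omega_0-1)(g_a+g_p)\mid D]+O(1/n)\\
&=1+n^{-1/2}(\Omega f-g_e)+O(1/n).
\end{align*}
Hence $P_n\in\mathcal U_n$ for large $n$. The index in \eqref{eq:model} moves by $n^{-1/2}(R^\top t+\eta)=n^{-1/2}\Omega f$. The link probabilities under $P_n$ and $P_0$ are therefore related by
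\[
p_{ij}=p_{0,ij}(1+h_{ij}),\qquad h_{ij}=n^{-1/2}g_e(D_{ij})+O(1/n).
\]

Suppose that all attributes are observed. The likelihood ratio of $P_n$ to $P_0$ is then
\[
\prod_i(1+n^{-1/2}g_{a,i})\prod_j(1+n^{-1/2}g_{p,j})\prod_{i,j}(1+x_{ij}),\qquad x_{ij}=\frac{h_{ij}(Y_{ij}-p_{0,ij})}{1-p_{0,ij}} .
\]
We have $\max|x_{ij}|=O(n^{-1/2})$. Under $P_0$, the difference between $\sum x_{ij}$ and $n^{-1/2}\sum g_{e,ij}(Y_{ij}-p_{0,ij})$ is centered and has variance $O(1/n)$. Given the attributes, $\sum x_{ij}^2$ has variance $O(1/n)$, and its mean converges in probability to $\phi_a\phi_p\E[\mu g_e^2]$. By \eqref{eq:Omega} and \eqref{eq:orth},
\[
\phi_a\E g_a^2+\phi_p\E g_p^2+\phi_a\phi_p\E[\mu g_e^2]=\|f\|_\Omega^2+\lambda^2\Sigma_\gamma\equiv I(f,\lambda).
\]
So the log-likelihood ratio equals
\[
n^{-1/2}\Big\{\sum_ig_{a,i}+\sum_jg_{p,j}+\sum_{i,j}g_{e,ij}(Y_{ij}-p_{0,ij})\Big\}-\frac12I(f,\lambda)+o_P(1).
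\]
The first term is linear in $(f,\lambda)$. It converges in law to $\N(0,I(f,\lambda))$, by the Lindeberg theorem applied to the last sum given the attributes and then to the other two sums. By the Cram\'er--Wold device, any finitely many likelihood ratios converge jointly to
\[
\LR_{f,\lambda}=\exp\{\mathbb W(f,\lambda)-I(f,\lambda)/2\},
\]
where $\mathbb W$ is a centered linear Gaussian process with variance $I$. Finally, \eqref{eq:orth} gives $\E[\gamma(g_a+g_p)]=\lambda\Sigma_\gamma$, and therefore
\[
\sqrt n\{\Psi_n(P_n)-\Psi_n(P_0)\}\to\psi\equiv\Gamma^\top t+\ip\Delta\eta+\lambda\Sigma_\gamma .
\]

\subsection{Step 2: The Lower Bounds}

Let $L^\circ$ be bounded, Lipschitz, even and nondecreasing in $|x|$, with $0\le L^\circ\le L$. We claim that for every sequence of estimators and every Borel prior $\Pi$ on $\mathcal V$,
\begin{equation}\label{eq:bayes}
\liminf_n\sup_{P\in\mathcal U_n}\E_PL\big(\sqrt n(\breve\Psi-\Psi_n)\big)\ge\E\inf_a\int\LR_{f,\lambda}L^\circ(a-\psi)\,d\Pi .
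\end{equation}
Suppose first that $\Pi$ has finite support in $\mathcal V^\circ$. The maximal risk is at least the Bayes risk, which is the right side of \eqref{eq:bayes} with the likelihood ratios and $\psi$ replaced by their versions at sample size $n$. The infimum over $a$ is a nonnegative continuous function of these quantities, so Step 1 and Fatou's lemma give \eqref{eq:bayes}. For a general $\Pi$, approximate the identity on the separable space $\mathcal V$ pointwise by measurable maps that take finitely many values in $\mathcal V^\circ$. The right side converges along the image priors by dominated convergence, because $\psi$ is continuous and $\E|\LR_{f,\lambda}-\LR_{f',\lambda'}|\le I(f-f',\lambda-\lambda')^{1/2}$. This proves the claim.

Now draw $\eta$ from a prior $\pi$ that maximizes $\mathcal Q$, and independently draw $\lambda\sim\N(0,h)$. Put $f=T\eta+\lambda f_0$. Both $\Omega T\eta-\eta$ and $\Omega f_0$ lie in $\HH_R$, so there is a unique $t$ with $R^\top t=\Omega f-\eta$. This defines a prior on $\mathcal V$. Since $\ip{f_0}{\Omega T\eta}=0$,
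\[
\Gamma^\top t=\ip{f_0}{R^\top t}=\lambda\|f_0\|_\Omega^2-\ip{f_0}\eta,\qquad\text{so}\qquad\psi=\lambda V_0+\ip\ell\eta .
\]
Identify $Z(g)$ with $\mathbb W(g,0)$ for $g\in\HH_0$. Then $\LR_{f,\lambda}=\LR_\eta\exp\{\lambda\mathbb W(f_0,1)-\lambda^2V_0/2\}$, and $\mathbb W(f_0,1)$ is independent of $Z$. Under the posterior, $\lambda V_0$ is thus independent of $\eta$ and normal with variance $V_h=V_0^2/(V_0+1/h)$. After we absorb its posterior mean into $a$, the right side of \eqref{eq:bayes} becomes
\[
\E_{\eta=0}\min_{|a|\le\Bu}\int\LR_\eta\,\E_\varepsilon L^\circ\big(a-\ip\ell\eta+\sqrt{V_h}\,\varepsilon\big)\,\pi(d\eta).
\]
Let $h\to\infty$, so that $V_h\to V_0$, and then let $L^\circ\uparrow L$. By Dini's theorem, the smoothed losses converge to $\bar L$ uniformly on $[-2\Bu,2\Bu]$. Hence the left side of \eqref{eq:bayes} is at least $\mathcal Q(\pi)=\RR(L)$.

The choice $L(x)=x^2$ gives the lower bound in part 1. For part 2, take $\breve\Psi$ to be the midpoint of $CI_n$, or zero if there is none. The hypotheses give $\RR(L_\chi)\le\alpha$, so $\chi\ge\chi^*$.

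\subsection{Step 3: The Value of the Estimated Problem}

Fix a simple rule $\delta(Z(f_1),\dots,Z(f_m))$. Take any sequence $P_n\in\mathcal U_n$ and any sequence of pilot outcomes in $\mathcal E_n$. Then $\tilde\theta\to\theta_0$. By Assumption \ref{ass:local}, there are bounded sequences $\kappa_l$ with $\mu\kappa_l^\top H\to f_l$ in $\HH$, for $l=0,\dots,m$. Let $K$ have columns $(1,\kappa_0^\top)^\top$ and $(0,\kappa_l^\top)^\top$, $1\le l\le m$, followed by zeros. Since $\E[f_0R]=\Gamma$ and $\E[f_lR]=0$ for $l\ge1$, we have $K^\top\hat J\to0$.

To make this constraint exact, choose bounded $k_n\times d$ matrices $\Xi$ with $\Xi^\top H\to R$. Then $\Xi^\top\PP_2[\tilde\mu HR^\top]$ converges to the invertible matrix $\E[\mu RR^\top]$. So we can add to each $\kappa_l$ a vector $\Xi x_l$, with $x_l\to0$, to obtain $K^\top\hat J=0$. As $r\to\infty$, the pair $(K,\delta)$ belongs to $\mathcal D_n$ for large $n$.

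The densities of the attribute laws tend to one uniformly. The function $np$ is bounded and tends to $\omega_0\mu$ in probability. Consequently, coordinate $l$ of $K^\top\E_{P_n}[s\mid X,A,W,B]$ converges in $L^2(P_0)$ to $\mathbf 1\{l=0\}\gamma+(\omega_0-1)f_l$. Likewise, the first $m+1$ coordinates of $K^\top b$ converge to $(-\ell,f_1,\dots,f_m)$. On these coordinates, \eqref{eq:Omega}, \eqref{eq:orth} and $\mathrm{err}_n\to0$ give
\[
K^\top\hat\Sigma K\to\begin{pmatrix}V_0&0\\0&(\ip{f_l}{\Omega f_{l'}})_{l,l'\ge1}\end{pmatrix},
\]
and $K^\top\hat BK$ converges to the Gram matrix of $(-\ell,f_1,\dots,f_m)$.

The set of means in \eqref{eq:working} is the image of the ball of radius $\sg$ under $(K^\top\hat BK)^{1/2}$. It therefore converges in Hausdorff distance to the compact set
\[
\big\{(-\ip\ell\eta,\ip{f_1}\eta,\dots,\ip{f_m}\eta):\|\eta\|\le\sg\big\}.
\]
It follows that $\sup_u\E_u^*L(\varphi_\delta(z))$ converges to the maximal risk of $\delta$ in the definition of $\RR(L)$. For $L_\chi$ this uses $V_0>0$, which makes the limit laws of $\varphi_\delta(z)$ atomless.

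The sequences were arbitrary, and simple rules suffice by Lemma \ref{lem:minimax}. Hence, uniformly over $P\in\mathcal U_n$ and on $\mathcal E_n$,
\begin{equation}\label{eq:value}
\min_{\mathcal D_n}\widehat{MSE}\le\RR^*+o(1),\qquad\min_{\mathcal D_n}\hat\chi\le\chi^*+o(1).
\end{equation}

\subsection{Step 4: Attainment}

The second bound in \eqref{eq:value} and Theorem \ref{theo:size} complete the proof of part 2.

For part 1, let $(K,\delta)$ be the pair that defines $\hat\Psi^*$, and write $\varphi_\delta^2=z_0^2+2z_0\delta+\delta^2$. The first and third terms are covered by \eqref{eq:transfer}. In the second term, truncate $z_0$ to $[-h,h]$, where $h=e_n^{-1/8}$. This changes the term by at most $2rz_0^2/h$ and leaves a function with Lipschitz constant $\lesssim h$. So on $\mathcal E_n$,
\[
\E'\varphi_\delta(\zeta)^2\le\widehat{MSE}(K,\delta)+Cr^Ce_n^{1/8}\le\RR^*+o(1).
\]
For every pilot outcome, \eqref{eq:mean} and Lemma \ref{lem:clt} give $\E'\varphi_\delta(\zeta)^2\lesssim1+\rho_n^2+e_n^2\rho_n^4$. By Lemma \ref{lem:pilot} and Cauchy--Schwarz, the contribution of $\mathcal E_n^c$ to the risk is $\lesssim\PP(\mathcal E_n^c)^{1/2}+e_n^2\lesssim e_n^{1/4}$. The maximal risk of $\hat\Psi^*$ is thus at most $\RR^*+o(1)$, which matches Step 2.\qed

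\section{Proof of Theorem \ref{theo:strict}}

The rule $\delta(Z)=Z(g)$ has maximal squared-error risk $V(g)+\mathcal B(g)^2$. Hence $\RR^*\le\RR_{\rm lin}\le V_0+\Bu^2$. If $\ell=0$, all three equal $V_0$. If $\ell\in\HH_R\setminus\{0\}$, the points $\pm\sg\ell/\|\ell\|$ give the same law of $Z$. The uniform prior on them has Bayes risk $V_0+\Bu^2$, which proves the first claim.

Suppose that $\ell\notin\HH_R$. The half-length $\chi$ for bias $\mathcal B$ and variance $V$ solves
\[
\Phi\big((\chi-\mathcal B)/\sqrt V\big)-\Phi\big(-(\chi+\mathcal B)/\sqrt V\big)=1-\alpha,
\]
where $\Phi$ is the standard normal CDF. Since $\alpha<1/2$, we have $\chi>\mathcal B$. Hence $\chi$ is a smooth function that is nondecreasing in $\mathcal B\ge0$ and in $V$, tends to infinity with $V$, and has a positive derivative in $\mathcal B$ when $\mathcal B>0$. The function $V+\mathcal B^2$ has the same properties.

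Norms are weakly lower semicontinuous, so each criterion has a minimizer $g\in\HH_0$. This minimizer is nonzero. Indeed, let $\ell_1\ne0$ be the projection of $\ell$ on $\HH_0$. At $x=0$, the derivative of $\mathcal B(x\ell_1)$ is negative and that of $V(x\ell_1)$ is zero.

Let $L$ be $x^2$ or $L_{\chi_{\rm lin}}$, according to the criterion. Truncate $Z(g)$ to $[-\Bu,\Bu]$. This never moves the rule away from $\ip\ell\eta$, and it moves the rule strictly closer with positive probability. As $\bar L$ is strictly increasing in $|x|$, the risk falls strictly at every $\eta$. Both risks are continuous functions of $(\ip g\eta,\ip\ell\eta)$, which ranges over a compact set, so the maximal risk also falls strictly. Thus $\RR^*<\RR_{\rm lin}$ and $\RR(L_{\chi_{\rm lin}})<\alpha$. By Lemma \ref{lem:minimax}, the latter gives $\chi^*<\chi_{\rm lin}$.\qed

\section{Proof of Theorem \ref{theo:tanh}}

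We show that $\delta^*$ is a Bayes rule whose risk is largest at the two support points of its prior. The letters $a,q,s,t,u,v,w,y,z$ are local to this appendix.

\subsection{Step 1: The Two-Point Problem}

Let $t=\tanh x$ and $t'=1-t^2$, with $x\sim\N(s,s)$. The density of $x$ at $-x_0$ is $e^{-2x_0}$ times its density at $x_0$. This gives $\E t=\E t^2$ and $\E t^3=\E t^4$. Differentiating $\E t$ in $s$ by the heat equation, we obtain
\begin{equation}\label{eq:m}
\mm(s)=\E(1-t)=\E(1-t)^2,\qquad-\mm'(s)=\E[(1-t)t']=\E(1-t^2)^2 .
\end{equation}
Hence $\mm^2\le-\mm'\le1$ and $\mm(s)\ge1-s$.

Under the uniform prior on $\pm\eta$, the posterior mean of the target is $\ip\ell\eta\tanh Z(T\eta)$. Its MSE is $\ip\ell\eta^2\mm(\|T\eta\|_\Omega^2)$. This function of $\eta$ is weakly upper semicontinuous, so a maximizer $\eta^*$ exists.

\subsection{Step 2: Bounds on the Maximizer}

Use $\eta/\sg$ as the parameter and rescale $T$ and $\ell$, so that the ball has radius one and $\ip\ell{\eta^*}=1$. Put
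\[
s=\|T\eta^*\|_\Omega^2,\qquad q=-\mm'(s)/\mm(s),\qquad a=qs,\qquad y=qT^*T\eta^*,
\]
where the adjoint is taken with the $\Omega$ inner product on $\HH_0$. Let $\ell_R$ and $\eta_R^*$ be the projections on $\HH_R=\ker T$, so that $\Bl=\|\ell_R\|$. Comparing $\eta^*$ with $\ell_R/\|\ell_R\|$ gives $\mm(s)\ge\Bl^2\ge\Bu^2/2\ge1/2$.

The first-order condition is $\ell-y=\lambda\eta^*$, with $\lambda\ge0$ and with $\lambda=0$ if $\|\eta^*\|<1$. Since $y\perp\HH_R$, we get $\ell_R=\lambda\eta_R^*$, and this vector is nonzero. Hence $\|\eta^*\|=1$, and the inner product with $\eta^*$ gives $\lambda=1-a>0$. Let $w=\|\ell-\eta^*\|$. Because $\ell-\eta^*\perp\eta^*$,
\[
\Bu^2=1+w^2,\qquad y=a\eta^*+(\ell-\eta^*),\qquad\|y\|^2=a^2+w^2 .
\]
If $y\ne0$, then $\|\eta_R^*\|^2\le1-a^2/\|y\|^2$, and the hypothesis gives
\[
1+w^2\le2(1-a)^2\frac{w^2}{a^2+w^2}.
\]
Since $(1+w^2)(w^2+a^2)\ge w^2(1+a)^2$, it follows that $1+a\le\sqrt2(1-a)$. Thus
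\[
a\le3-2\sqrt2<0.18,\qquad w^2\le2(1-a)^2-1\le1-3.6a .
\]
These bounds also hold if $y=0$, since then $a=w=0$.

From $q\ge\mm(s)\ge1/2$ we get $s<0.36$. From $q\ge1-s$ we then get $s(1-s)<0.18$, which forces $s\le1/4$. In summary,
\begin{equation}\label{eq:constants}
s\le1/4,\qquad q\ge1-s\ge3/4,\qquad w^2\le1-2.7s .
\end{equation}

\subsection{Step 3: The Maximal Risk}

For $\|\eta\|\le1$, let $u=\ip{\eta^*}\eta$ and $z=\ip{\ell-\eta^*}\eta$. Then $|u|\le1$ and $z^2\le w^2(1-u^2)$. The target is $v=u+z$, and $v^2\le1+w^2$ on this ellipse. The statistic $Z(T\eta^*)$ has mean $su+z/q$ and variance $s$. Apart from the constant term due to $V_0$, the risk of $\delta^*$ is
\[
F(u,z)=\E(v-t)^2,\qquad t=\tanh(su+z/q+\sqrt s\,\varepsilon).
\]
We have $F(-u,-z)=F(u,z)$. By \eqref{eq:m}, $F(\pm1,0)=\mm(s)$ and $F_z(1,0)=2\E[(1-t)(1-t'/q)]=0$. We bound three derivatives of $F$.

First, $-2ut-1\le t^2$ and $s\le1/4$ give
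\[
\tfrac12F_{uu}(u,0)=1-s\E\big[t'\{2+s(3t^2-2ut-1)\}\big]\ge1-2s\E[(1-t^2)(1+t^2)]\ge1-2s .
\]
Hence $F(u,0)\le\mm(s)-(1-2s)(1-u^2)$.

Second, \eqref{eq:constants} gives $v^2\le2-2.7s\le3-6s\le3(2q-1)$. Since $3t^2-2vt\ge-v^2/3$, throughout the ellipse
\[
\tfrac12F_{zz}=1-q^{-2}\E\big[t'(2q-1+3t^2-2vt)\big]\le1 .
\]

Third, let $G(x)=\E\tanh(x+\sqrt s\,\varepsilon)$. Then $F=v^2-2vG+1-G'$, and
\[
\frac{d^3}{du^3}F_z(u,0)=-2s^3G'''-\frac{6s^2G'''+2us^3G^{(4)}+s^3G^{(5)}}q,
\]
with the derivatives of $G$ evaluated at $su$. The third, fourth and fifth derivatives of $\tanh$ are $-2t'(1-3t^2)$, $8tt'(2-3t^2)$ and $8t'(2-15t^2+15t^4)$. They are bounded in absolute value by $2$, $7$ and $16$. So the last display is at most $27s^2$ in absolute value. The odd function $F_z(\cdot,0)$ vanishes at $-1$, $0$ and $1$. The remainder formula for quadratic interpolation therefore gives $|F_z(u,0)|\le4.5s^2|u|(1-u^2)$. Since $|uz|\le1/2$ and $s\le1/4$, we obtain $|zF_z(u,0)|\le0.6s(1-u^2)$.

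A Taylor expansion in $z$ and \eqref{eq:constants} now yield
\[
F(u,z)\le F(u,0)+zF_z(u,0)+z^2\le\mm(s)-(1-u^2)(1-2.6s-w^2)\le\mm(s).
\]
The maximal risk of $\delta^*$ equals its Bayes risk. So the rule is minimax and the prior is least favorable.\qed

\section{Proof of Lemmas \ref{lem:pilot}, \ref{lem:clt} and \ref{lem:minimax}}\label{sec:lem}

With $\tilde\theta$ held fixed, let $\bar s_{ij}$ be the mean of $s_{ij}$ given the attributes. Then
\begin{equation}\label{eq:sbar}
s-\bar s=n(Y-p)\bar H,\quad\|\bar s\|_2\le C\xi_n,\quad\|\E\bar s\bar s^\top\|_{op}\le C,\quad\|\E ss^\top-n\Sigma^e\|_{op}\le C .
\end{equation}

\subsection{Proof of Lemma \ref{lem:pilot}}

\textbf{Bound for $\rho_n$.} Let $g=\PP_1[(nY-e^{R^\top\theta})R]$. The function $e^{R^\top\theta}$ is bounded away from zero on $\Theta$. A second-order expansion of the criterion thus gives
\[
(\tilde\theta-\theta)^\top\PP_1[RR^\top](\tilde\theta-\theta)\le Cg^\top(\tilde\theta-\theta).
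\]
Since $\Theta$ is bounded and $\lambda_{\min}(\E RR^\top)\ge1/\bar C$,
\[
\|\tilde\theta-\theta\|_2\le C\big(\|g\|_2+\|(\PP_1-\E)RR^\top\|_{op}\big).
\]
Write
\[
g=\PP_1[n(Y-p)R]+(\PP_1-\E)[(np-e^{R^\top\theta})R]+\E[(np-e^{R^\top\theta})R].
\]
The third term is $O(n^{-1/2})$. The second term and $(\PP_1-\E)RR^\top$ are centered functions of independent attributes, with bounded differences $\lesssim1/n$. By McDiarmid's inequality, their fourth moments are $\lesssim n^{-2}$. The first term averages $N_1M_1$ conditionally independent centered vectors, with second moments at most $Cn$ and fourth moments at most $Cn^3$. Its fourth moment is at most $C\{n^2(N_1M_1)^{-2}+n^3(N_1M_1)^{-3}\}\lesssim n^{-2}$. Hence $\E\rho_n^4\lesssim1$.

\textbf{A matrix inequality.} Let $Q_1,\dots,Q_m$ be i.i.d.\ positive semidefinite $q\times q$ matrices, $q\ge2$, with $\|\E Q_1\|_{op}\le a_1$ and $\E\max_i\|Q_i\|_{op}\le a_2$. The inequality of \citet{R99} takes the form
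\begin{equation}\label{eq:rudelson}
\E\Big\|\frac1m\sum_iQ_i-\E Q_1\Big\|_{op}\le C\Big(\sqrt{\frac{a_1a_2\log q}m}+\frac{a_2\log q}m\Big).
\end{equation}
To see this, symmetrize and apply the noncommutative Khintchine inequality, which bounds the expected norm of $\sum\pm Q_i$ over random signs by $C(\log q\,\|\sum Q_i^2\|_{op})^{1/2}$. Since $\sum Q_i^2\preceq\max_i\|Q_i\|_{op}\sum Q_i$, the left side $x$ satisfies $x^2\le C(x+a_1)a_2\log(q)/m$, which gives \eqref{eq:rudelson}.

Condition on block 1 from now on. Let $\mathcal G$ be generated by the project attributes in block 2. Suppose that $Q_i$, indexed by the scientists of that block, are positive semidefinite, of dimension at most $Ck_n$, and i.i.d.\ given $\mathcal G$. Suppose also that
\begin{equation}\label{eq:three}
\|\E Q_i\|_{op}\lesssim1,\qquad\E\max_i\|Q_i\|_{op}\lesssim\xi_n^2\log^2n,\qquad\E\|\E[Q_i\mid\mathcal G]-\E Q_i\|_{op}\lesssim e_n .
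\end{equation}
Then \eqref{eq:rudelson} given $\mathcal G$, followed by Cauchy--Schwarz, yields $\E\|N_2^{-1}\sum Q_i-\E Q_i\|_{op}\lesssim e_n$. We will also use that the degree $\deg_i$ of scientist $i$ in block 2 satisfies $\E e^{\deg_i}\le C$. This implies $\E\max_i(1+\deg_i)^2\le C\log^2n$.

\textbf{Bounds for $\hat J$, $\hat B$ and $\hat\Sigma^e$.} Let $x$ stack $b$, $\bar H$, $\partial_\theta\gamma_n$ and $R$. Then $\|x\|_2\le C\xi_n$ and $\|\E xx^\top\|_{op}\le C$. Take $Q_i=M_2^{-1}\sum_jw_{ij}x_{ij}x_{ij}^\top$, with $w_{ij}=1$ or $w_{ij}=nY_{ij}$. The first condition in \eqref{eq:three} is immediate, and the second follows from $\|Q_i\|_{op}\lesssim\xi_n^2(1+\deg_i)$. The matrix $\E[Q_i\mid\mathcal G]$ is an average over $j$ of i.i.d.\ positive semidefinite matrices of norm at most $C\xi_n^2$, so \eqref{eq:rudelson} gives the third. Since $R$ contains a constant, $\hat J$, $\hat B$ and $\hat\Sigma^e$ are assembled from submatrices of $N_2^{-1}\sum Q_i$. Their expected errors are therefore $\lesssim e_n$.

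\textbf{Bound for $\hat\Sigma$.} Take $Q_i=s_{i\cdot}s_{i\cdot}^\top$, so that $\|Q_i\|_{op}\lesssim\xi_n^2(1+\deg_i)^2$. By \eqref{eq:sbar}, in operator norm,
\[
\E Q_i=\Sigma^a+(\E s)(\E s)^\top+\frac n{M_2}\Sigma^e+O(1/M_2).
\]
This gives the first two conditions in \eqref{eq:three}. For the third,
\[
\E[Q_i\mid\mathcal G]=\E[\bar s_{i\cdot}\bar s_{i\cdot}^\top\mid\mathcal G]+\frac n{M_2^2}\sum_j\E\big[np_{ij}(1-p_{ij})\bar H_{ij}\bar H_{ij}^\top\mid W_j,B_j\big].
\]
The last term is handled by \eqref{eq:rudelson} as before. In the first term, write $\bar s_{i\cdot}=s_i^a+y_i$, where $s_i^a=\E[s_{ij}\mid X_i,A_i]$ is independent of $\mathcal G$ and $\E\|y_i\|_2^2\le C\xi_n^2/M_2$. By Cauchy--Schwarz, that term differs from $\E s_i^as_i^{a\top}$ in operator norm by at most
\[
C\,\E[\|y_i\|_2^2\mid\mathcal G]^{1/2}+\E[\|y_i\|_2^2\mid\mathcal G].
\]
So \eqref{eq:three} holds. In addition, $\|\E s\|_2\le C$ and $\E\|\PP_2s-\E s\|_2^2\lesssim\xi_n^2/n$. Therefore $\E\|\hat\Sigma^a-\Sigma^a\|_{op}\lesssim e_n$, and the same holds for $\hat\Sigma^p$. Because $\Sigma$ is positive semidefinite, removing negative eigenvalues at most doubles the error of $\hat\Sigma$.\qed

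\subsection{Proof of Lemma \ref{lem:clt}}

Condition on the pilot. The variance claim follows from \eqref{eq:sbar} and
\[
\Var(\PP_3s)=\frac{(M_3-1)\Sigma^a+(N_3-1)\Sigma^p+\Var(s)}{N_3M_3}.
\]

For independent centered vectors $x_l\in\Re^q$, the $W_1$ distance between $\sum x_l$ and the centered normal law with the same covariance is at most
\begin{equation}\label{eq:lindeberg}
C\Big(q\sum_l\E\|x_l\|_2^3\Big)^{1/3}.
\end{equation}
Indeed, convolving a 1-Lipschitz function with $\N(0,h^2I_q)$ changes it by at most $h\sqrt q$ and bounds its third directional derivatives by $Ch^{-2}$. Lindeberg's replacement argument gives the bound $2h\sqrt q+Ch^{-2}\sum\E\|x_l\|_2^3$, and optimizing over $h$ gives \eqref{eq:lindeberg}.

Write $U=U_a+U_p+U_d+U_e$, where $U_e=\sqrt nK^\top\PP_3(s-\bar s)$. The other three terms are the scientist, project and degenerate parts of the Hoeffding decomposition of $\sqrt nK^\top(\PP_3-\E)\bar s$. The summands of $U_d$ are uncorrelated, so $\E\|U_d\|_2^2\lesssim1/n$. The vectors $U_a$ and $U_p$ are independent sums of i.i.d.\ terms. Since $\E\|K^\top\bar s\|_2^3\lesssim\xi_n$, the third absolute moments of their terms sum to $\lesssim\xi_n/\sqrt n$.

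Given the attributes, $U_e$ is a sum of independent centered terms. The expected sum of their third absolute moments is at most
\[
Cn^{3/2}(N_3M_3)^{-2}n^2\,\E\|K^\top\bar H\|_2^3\lesssim\xi_n/\sqrt n .
\]
Its conditional covariance is $\frac{n^2}{N_3M_3}K^\top\PP_3[np(1-p)\bar H\bar H^\top]K$. Since $\E\|K^\top\bar H\|_2^4\lesssim\xi_n^2$, each entry has variance $\lesssim\xi_n^2/n$. The expected distance of this matrix from $\frac{n^2}{N_3M_3}K^\top\Sigma^eK$ is therefore $\lesssim e_n$.

Apply \eqref{eq:lindeberg} and $(*)$ given the attributes, with $q=r+1$, and then apply Jensen's inequality. At a cost $\lesssim e_n^{1/3}$ in $W_1$, this replaces $U_e$ by a normal vector that has covariance $\frac{n^2}{N_3M_3}K^\top\Sigma^eK$ and is independent of the attributes. Dropping $U_d$ and applying \eqref{eq:lindeberg} to $U_a+U_p$ completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:minimax}}

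Truncation to $[-\Bu,\Bu]$ never raises the risk, so we consider only rules with values in that interval. Let $\RR_s$ be the infimum of the maximal risk over simple rules. Clearly $\mathcal Q(\pi)\le\RR(L)\le\RR_s$ for every $\pi$. It suffices to find a prior with $\RR_s\le\mathcal Q(\pi)$.

Let $f_1,f_2,\dots$ be an $\Omega$-orthonormal basis of $\HH_0$. Let $Z_m=(Z(f_1),\dots,Z(f_m))$, stopping at the last element if the basis is finite. Let $\mathcal Q_m$ be the Bayes risk when only $Z_m$ is observed. The risk of a rule based on $Z_m$ depends on $\eta$ only through $(\ip\ell\eta,\E_\eta Z_m)$, which ranges over a compact set. For fixed $m$, these risk functions are uniformly bounded and uniformly Lipschitz.

Take a finite net of that compact set. Since $\HH_0\ne\{0\}$, the laws of $Z_m$ are atomless. Lyapunov's theorem states that the range of a finite atomless vector measure is convex. Applied to the differences between the losses of two rules, it shows that the risk vectors of nonrandomized rules on the net form a convex set. By the separating hyperplane theorem, the minimax risk on the net equals $\mathcal Q_m(\pi_m)$ for some finitely supported prior $\pi_m$. Every measurable rule can be approximated in probability by Lipschitz rules, simultaneously at all points of the net. For a fine enough net we therefore obtain
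\[
\RR_s\le\mathcal Q_m(\pi_m)+1/m .
\]

The ball is compact and metrizable in the weak topology, and this topology has the same Borel sets as the norm topology. So a subsequence of $\pi_m$ converges to a Borel prior $\pi$. For fixed $l$, the uniform Lipschitz property makes $\mathcal Q_l$ continuous along this subsequence. Since $\mathcal Q_m\le\mathcal Q_l$ for $m\ge l$, we get $\RR_s\le\mathcal Q_l(\pi)$. As $l\to\infty$, the likelihood ratio of $Z_l$ converges to $\LR_\eta$ in $L^1$ for every $\eta$. Dominated convergence gives $\mathcal Q_l(\pi)\to\mathcal Q(\pi)$, as required.

Finally, let $0\le\chi<\chi'$. For $|x|\le2\Bu$, the difference $\bar L_\chi(x)-\bar L_{\chi'}(x)$ is bounded below by a positive number and above by $(\chi'-\chi)/\sqrt{V_0}$. So $\RR(L_\chi)$ is continuous and strictly decreasing in $\chi$. It equals one at $\chi=0$, and the rule $\delta=0$ shows that it tends to zero as $\chi\to\infty$.\qed

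\end{document}
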